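# Leaf Setup Time with Binary-Encoded Intensities Is NP-Hard to Approximate Below 94/73

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multileaf collimator delivers a row of an intensity matrix as a sum of interval vectors, and the setup time of the row is the least number of vectors in such a sum. Bansal, Coppersmith and Schieber showed that minimizing it is APX-hard, and obtained the approximation ratios $\frac{24}{13}$ for arbitrary rows and $\frac97$ for unimodal rows. We prove that for arbitrary rows, with entries written in binary, achieving any constant ratio below $\frac{94}{73}\approx 1.2877$ is NP-hard. Since $\frac{94}{73}>\frac97$, the unimodal guarantee cannot be extended to all rows unless P = NP. More precisely, a row whose value changes $z$ times always has a greedy solution with at most $z-1$ vectors. We show that for every fixed small $\epsilon>0$ it is NP-hard to tell whether $(\frac{73}{94}+\epsilon)z$ vectors suffice or $(1-\epsilon)z$ are needed. The rows in our reduction have exponentially large entries.

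## 1 Introduction

In intensity modulated radiation therapy, the dose to be delivered from a given direction is prescribed by a matrix of nonnegative integers. Each row of the matrix is served by one pair of leaves of a multileaf collimator. The leaves expose an interval of the row, the beam is turned on for some time, and the leaves are then moved. Moving them is slow, so a treatment plan should use few positions.

Formally, an *interval vector* has one positive integer value on a set of consecutive positions and is zero elsewhere. The *(leaf) setup time* $Opt(A)$ of a row $A=(a_1,\dots,a_n)$ is the least number of interval vectors with sum $A$. Pad $A$ with a zero at each end, and let $z$ be the number of places where its value changes. Then $z/2\le Opt(A)\le z-1$ for every nonzero row, and a greedy algorithm meets the upper bound.

Bansal, Coppersmith and Schieber [3] improved the resulting factor of 2 to $\frac{24}{13}$. They obtained better ratios for rows with few local minima, down to $\frac97$ for unimodal rows. Their lower bound is APX-hardness with an unspecified constant, and it is proved on unimodal rows. It therefore leaves open whether local minima make approximation harder at all. In this paper we show that they do, assuming P $\ne$ NP.

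**Results.** Throughout, entries are written in binary. We prove that it is NP-hard to distinguish rows with $Opt(A)\le(\frac{73}{94}+\epsilon)z$ from rows with $Opt(A)\ge(1-\epsilon)z$. If P $\neq$ NP, this has three consequences for polynomial time algorithms.

1. The ratio $\frac{24}{13}$ cannot be lowered to any constant below $\frac{94}{73}$. In particular it cannot be lowered to $\frac97$.
2. No algorithm can guarantee to save a fixed fraction of the greedy bound, even on rows where the optimum saves more than 22% of it.
3. The algorithms of [3] work by packing zero sum sets of at most $y$ differences. For each $y\ge4$ this packing problem has no constant factor approximation on general rows. On unimodal rows it has one for every fixed $y$ [3, 11].

Our rows have a linear number of local minima and entries with polynomially many bits. We do not obtain these bounds for polynomially bounded entries, for which the APX-hardness of [3] does hold.

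**Prior work.** The journal version of [3] is [2]. Biedl et al. [4] use single row algorithms as subroutines for whole matrices. The unimodal problem is equivalent to pure fixed charge transportation with uniform costs, for which Chen, Li and Liang [6] gave a $(\frac65+\epsilon)$ approximation. Wang [14] gives another constant gap hardness proof for that problem. Bredereck et al. [5] showed that, for some parameterizations, our problem is harder than the variant that allows negative interval vectors. We know of no earlier inapproximability bound for a single row beyond APX-hardness.

On the algorithmic side, the ratio $\frac32$ follows routinely from known results. Lemma 7 of [3] reduces the packing problem with $y=2$ to unsplittable flow on a path, which now has an approximation scheme [8]. We give the short calculation in Section 2. Thus, if P $\ne$ NP, the best possible ratio lies between $\frac{94}{73}$ and $\frac32$.

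Our reduction starts from a covering problem on trees. Its hardness proof uses the set systems of Lund and Yannakakis [12] and Feige [7], together with the recursive construction for group Steiner trees of Halperin and Krauthgamer [10] and Halperin et al. [9]. We claim no novelty for that step, but prove it because we need a very regular form. Our contribution is the encoding of this problem in a single row.

Section 2 recalls the duality theorem of [3] and states our result. Section 3 describes the reduction, and Section 4 analyzes it. Section 5 lists open problems. The tree problem is treated in the Appendix.

## 2 Setup time and packings

Put $a_0=a_{n+1}=0$ and $\Delta(x)=a_x-a_{x-1}$ for $x\in[1..n+1]$. A *tick* is a position $x$ with $\Delta(x)\neq0$, and its value is $\Delta(x)$. There are $z$ ticks. For a set $P$ of ticks, let $P(x)$ be the sum of the values of the ticks of $P$ at positions up to and including $x$.

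A nonempty set $P$ is a *part* if $P(x)\ge0$ for all $x$ and $P(n+1)=0$. Parts correspond to the Prefix Positive Zero Sum vectors of [3]. Let $p(A)$ be the largest number of parts into which the ticks can be partitioned.

**Theorem 1 ([3, Theorem 1])** *For every row $A$ we have $Opt(A)=z-p(A)$.*

A *packing* is a family of disjoint parts with $\sum_P P(x)\le a_x$ for all $x$. Every partition into parts is a packing. Conversely, the ticks left over by a packing, if any, form one more part. Hence $p(A)$ is also the largest size of a packing.

Suppose that an optimal partition has $n_2$ parts of two ticks. All other parts have at least three, so $Opt(A)\ge(2z-n_2)/3$. Any packing of at least $n_2/2$ parts therefore gives setup time at most $z-n_2/2\le\frac32Opt(A)$. This is the ratio mentioned above. We can now state the lower bound.

**Theorem 2** *For every fixed $0<\epsilon<\frac1{10}$ it is NP-hard to distinguish the following two cases for a row $A$ with entries written in binary.*

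1. *There is a packing of at least $(\frac{21}{94}-\epsilon)z$ parts, each with four or five ticks, and at least half of them with four. In particular $Opt(A)\le(\frac{73}{94}+\epsilon)z$.*
2. *Every packing has at most $\epsilon z$ parts. In particular $Opt(A)\ge(1-\epsilon)z$.*

The following is immediate.

**Corollary 3** *Assume P $\ne$ NP, and let entries be written in binary. No polynomial time algorithm approximates the setup time within a constant factor smaller than $\frac{94}{73}$. For each $y\ge4$, no polynomial time algorithm approximates within a constant factor the largest packing of parts with at most $y$ ticks.*

## 3 The reduction

### 3.1 Covering groups in a tree

For a set $Z$ of nodes in a rooted tree, let $\mathrm{anc}(Z)$ be the set of nodes that are proper ancestors of some node in $Z$. The next lemma is proved in the Appendix.

**Lemma 4** *For every fixed $0<\epsilon<\frac12$ there are an integer $k\ge2$ and a rational $f\in(0,\epsilon]$ for which the following problem is NP-hard. The input is a rooted tree with node set $V$, a positive integer $Q$, and a list of $Qf|V|$ groups. Each group is a set of at most $k$ nodes, and repetitions in the list are allowed. The task is to distinguish two cases.*

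- *Yes: There are sets $S_0\subseteq S\subseteq V$ with $\mathrm{anc}(S)\subseteq S$, $|S_0|=f|V|$ and $|S|\le(1+\epsilon)f|V|$. Every group contains exactly one node of $S_0$, and every node of $S_0$ lies in exactly $Q$ groups.*
- *No: Every set $Z\subseteq V$ meets at most $\epsilon Q\,|\mathrm{anc}(Z)|$ groups.*

Fix a small $\epsilon$ and such an instance. If some group is empty, we are not in the Yes case. We then output the row $(1,2,\dots,\lceil1/\epsilon\rceil)$, which has $p(A)=1$. From now on all groups are nonempty.

The idea of the reduction is as follows. We place *sources* for the groups at the left, followed by one block of the row for each tree node. A part that begins in a source must fill one of the narrow valleys of that source almost completely. It must then carry a small residue to a *sink*, in the block of some node $v$ of its group. The magnitudes are chosen so that this residue obstructs the valleys in the blocks of the proper ancestors of $v$, and is negligible in the other blocks that it passes on the way.

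Each block is a smaller instance of the same construction. In the No case, making parts at one level destroys as many as could have been made at the lower levels. In the Yes case all levels contribute, and the ticks of obstructed sources are reused as sinks.

### 3.2 Blocks, sources and sinks

Let $N=\lceil k/\epsilon\rceil$. Let $X$ and $X^+$ be the sets of vectors in $\mathbb Z_{\ge0}^k$ with coordinate sum $N$ and $N+1$, respectively. Their sizes $q$ and $q^+$ satisfy $q\ge N+1$ and $q^+/q=(N+k)/(N+1)$. Hence
$$1/\epsilon\le q<q^+\le(1+\epsilon)q .$$
Set $K=\lceil(\ln4)/f\rceil$, and set $M_j=(qQ)^{K-j}$ for $j\in[0..K]$.

The row will have *regular* ticks and a small number of *fillers*. For now, the value of a regular tick is a formal integer combination of symbols called *generators*. Numerical values are assigned in Section 3.3.

We define blocks of level $j$ by induction. A block is a sequence of ticks together with a family of disjoint *sinks*. A sink consists of one or two ticks, and its *demand* is minus their sum. The sinks of a block of level $j$ are divided into *bundles*, each consisting of $M_j$ sinks with the same demand.

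A block of level 0 introduces a new generator $E$ and consists of $M_0$ ticks of value $-E$. Each tick is a sink, and together they form one bundle.

A block $J$ of level $j\ge1$ contains a block $J_v$ of level $j-1$ for each $v\in V$. These are copies of one another with disjoint sets of generators. Number the bundles of each copy. For every group and every bundle number, $J$ has one source. The block $J$ consists of these sources in any order, followed by the blocks $J_v$ in the preorder of the tree.

Consider one source $s$. List the nodes of its group as $v_1,\dots,v_k$, repeating nodes if necessary. Let $o_\ell$ be the demand in the bundle of $J_{v_\ell}$ with the given number. The source introduces three new generators $W_s$, $C_s$ and $B_s$. For $\xi\in X\cup X^+$ put
$$\mathrm{val}(\xi)=C_s+\sum_{\ell=1}^k\xi_\ell\, o_\ell .$$
Let $m=q^+M_j$, and let $u_1,\dots,u_m$ list $\mathrm{val}(\xi)$ exactly $M_j$ times for each $\xi\in X^+$. Define
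$$U_1=B_s,\qquad D_i=U_i-u_i,\qquad U_{i+1}=D_i-W_s. \tag{1}$$
The source begins with the ticks
$$U_1,\ \ [-F_s],\ \ (U_2,-D_1),\ (U_3,-D_2),\ \dots,\ (U_m,-D_{m-1}),\ \ [F_s],\ \ -D_m ,$$
where the two ticks in square brackets are fillers. It ends with $M_j$ ticks of value $-\mathrm{val}(\xi)$ for each $\xi\in X$. We call these last $qM_j$ ticks *selectors*. Each pair in parentheses is a *spike*, and its sum is $-W_s$.

The *window* of $s$ runs from the position of $-F_s$ to the position of $-D_{m-1}$, inclusive. *Valley* 1 is the position of $-F_s$, and for $2\le i\le m$, valley $i$ is the position of $-D_{i-1}$. Thus the regular ticks of $s$ up to valley $i$ are $U_1,\dots,U_i$ and $-D_1,\dots,-D_{i-1}$.

The sinks of $J$ are the sinks of all the $J_v$, together with the $qM_j$ selectors and the first $qM_j$ spikes of each source of $J$. There are enough spikes because $q^+>q$. Since $M_j$ divides $M_{j-1}$, these sinks can be divided into bundles of size $M_j$. This completes the induction.

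By the *sources of $J$* we mean only those placed at its left end, and not those inside the $J_v$. The *own ticks* of $J$ are the regular ticks of its sources, or all its ticks if it has level 0. We will use the following property of the construction.

> **Locality.** A generator introduced by a block $J$ of level 0, or by a source of a block $J$, occurs in regular ticks only where it was introduced and in own ticks of blocks that strictly contain $J$.

The row consists of a filler, one block of level $K$, and a final filler.

### 3.3 Assigning the values

Call the generators $B_s$ *large* and all others *small*. Demands and the expressions $\mathrm{val}(\xi)$ are nonzero combinations of small generators with nonnegative coefficients.

We order the small generators of a block $J$ recursively. First come those of the blocks $J_v$, one block after another, in the *mirrored* preorder of the tree, which visits the children of every node in reverse order. They are followed by $W_s,C_s$ for each source $s$ of $J$. A node is a proper ancestor of another exactly when it precedes it in both preorders. This gives a second property.

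> **Order.** Suppose that $J_u$ lies to the left of $J_v$ in $J$. If $u$ is an ancestor of $v$, all small generators of $J_u$ precede those of $J_v$. Otherwise they all follow those of $J_v$.

Put the large generators after all the small ones. Let $\kappa$ be the sum of the absolute values of all coefficients in all regular ticks, and let $\Lambda=8\kappa$. The $i$th generator gets the value $\Lambda^{2i}$. We say that a generator *occurs* in a sum of regular ticks if its total coefficient is nonzero.

**Lemma 5** *Consider the sum of any set of regular ticks. If the generator $g$ occurs in it, its absolute value is at least $g/2$. If no generator larger than $g$ occurs in it, its absolute value is at most $\kappa g$.*

**Proof**: The absolute values of the coefficients add up to at most $\kappa$, which gives the second claim. For the first, let $g^*\ge g$ be the largest generator that occurs. The absolute value is at least $g^*-\kappa g^*/\Lambda^2\ge g^*/2$. $\square$

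In particular, such a sum is zero only if it is formally zero. Apart from $B_s$, no generator larger than $C_s$ occurs in a regular tick of $s$. It follows that $U_i,D_i\ge B_s/2$.

It remains to define the fillers. Let $R$ be the set of regular ticks, let $R_s$ be those of the source $s$, and let $x_s$ be the position just before $s$. Let $\Theta$ be $\Lambda$ times the largest generator, so that $|R(x)|\le\Theta/8$ for all $x$. The first tick of the row has value $\Theta$, the last tick brings the total to zero, and
$$F_s=\Theta+R(x_s)-\Lambda C_s>0 .$$
The entries of the row are then
$$a_x=\begin{cases}\Lambda C_s+R_s(x)&\text{if $x$ is in the window of a source $s$,}\\ \Theta+R(x)&\text{otherwise.}\end{cases}\tag{2}$$
At valley $i$ we have
$$R_s(x)=u_1+\dots+u_{i-1}+U_i, \tag{3}$$
and at the position between valleys $i$ and $i+1$ this sum is larger by $U_{i+1}$. Hence all entries are positive.

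Since $k$, $N$ and $K$ are constants, the number of ticks, the number of generators and $\kappa$ are all polynomial in the input size. The entries therefore have polynomially many bits, and the row can be computed in polynomial time.

### 3.4 Counting the ticks

Let $\sigma_j$ be the number of sinks of a block of level $j$. For $j\ge1$, each group has $\sigma_{j-1}/M_{j-1}$ sources in such a block, and the number of selectors in these sources is
$$\frac{\sigma_{j-1}}{M_{j-1}}\cdot qM_j=\frac{\sigma_{j-1}}{Q}. \tag{4}$$
The sources of the block thus have $f|V|\sigma_{j-1}$ selectors in total, and they contribute twice as many sinks. Therefore
$$\sigma_j=(1+2f)|V|\sigma_{j-1}=M_0|V|^j(1+2f)^j. \tag{5}$$

Let $Y=M_0|V|^K$ be the number of ticks in all blocks of level 0, and let $t$ be the number of selectors in the row. Then $\sigma_K=Y+2t$.

There are at most $t/q\le\epsilon t$ sources, and $Y\ge q\ge1/\epsilon$. So the number of fillers is at most $2+2\epsilon t\le2\epsilon(Y+t)\le 2\epsilon z$. The number of ticks of the forms $U_i$ and $-D_i$ is between $2t$ and $2(1+\epsilon)t$. Altogether,
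$$\sigma_K\le z\le(1+2\epsilon)(Y+3t)=(1+2\epsilon)\,\frac{3(1+2f)^K-1}{2}\,Y. \tag{6}$$

## 4 Bounding the setup time

### 4.1 Yes instances

**Lemma 6** *In the Yes case there is a packing of at least*
$$\frac{(1+2f)^K-\bigl(1-(1+\epsilon)f\bigr)^K}{3+\epsilon}\;Y$$
*parts, each with four or five ticks, and at least half of them with four.*

**Proof**: Call the block of level $K$ *active*. If $J$ is an active block of positive level, call $J_v$ active for every $v\notin S$. All other blocks are inactive.

Let $s$ be a source of an active block $J$ of level $j$, and choose $\ell$ with $v_\ell\in S_0$. We form one part for each of the $qM_j$ selectors of $s$. For a selector $-\mathrm{val}(\xi)$, the part consists of

- a pair $U_i,-D_i$ of $s$ such that $u_i$ is one of the copies of $\mathrm{val}(\xi+e_\ell)$, where $e_\ell$ is the $\ell$th unit vector;
- the selector itself;
- a sink of demand $o_\ell$ from the bundle of $J_{v_\ell}$ associated with $s$.

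Its successive prefix sums are $U_i$, $u_i$, $o_\ell$ and $0$. If the sink is a spike, there is one more positive value before the last. So this set is indeed a part.

The parts can be chosen disjoint. The map $\xi\mapsto\xi+e_\ell$ is injective, so there are enough pairs. A bundle of $J_v$ with $v\in S_0$ is used by exactly $Q$ sources, which need $QqM_j=M_{j-1}$ sinks in total. This is exactly its size. The blocks $J_v$ from which sinks are taken are pairwise disjoint and contain no active block. All their sinks are used, and at least half of the sinks of any block are single ticks. Hence at least half of the parts have four ticks.

Let $T$ be the union of all these parts. We must show that $T(x)\le a_x$ for all $x$. Outside the windows, $T(x)\le\Theta/8\le a_x$. So let $x$ lie in the window of a source $s$, and write
$$T(x)=T(x_s)+T_s(x),\qquad\text{where } T_s=T\cap R_s .$$
The term $T(x_s)$ is formally the sum of the demands $o_\ell$ of the parts that begin before $s$ and end after $x_s$. We consider two cases.

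*The source $s$ belongs to an active block.* The ticks of $T_s$ other than selectors come in pairs $U_i,-D_i$. Every such pair, used or not, has nonnegative prefix sums, so $T_s(x)\le R_s(x)$.

Now take a part that contributes to $T(x_s)$. Say that it begins in a source of $J$ and ends in $J_v$. Then $s$ lies inside $J$. If $s$ is a source of $J$, all small generators of $J_v$ are smaller than $C_s$. Otherwise $s$ lies in some $J_u$ with $u\notin S$, to the left of $J_v$. Since $v\in S$ and $\mathrm{anc}(S)\subseteq S$, the node $u$ is not an ancestor of $v$. By the order property, the small generators of $J_v$ are again smaller than $C_s$. Lemma 5 now gives $T(x_s)\le\kappa C_s$, and (2) gives $T(x)\le a_x$.

*The source $s$ belongs to an inactive block.* Here $T_s$ consists of selectors and whole spikes. Hence $T_s(x)\le0$ at valley $i$, and $T_s(x)\le U_{i+1}$ between valleys $i$ and $i+1$. Only small generators occur in $T(x_s)$, so $T(x_s)\le\kappa B_s/\Lambda^2\le U_i$. By (2) and (3) we again get $T(x)\le a_x$.

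Finally, let $p_j$ be the number of parts formed inside an active block of level $j$. Then $p_0=0$ and
$$p_j=f|V|\sigma_{j-1}+(|V|-|S|)\,p_{j-1}.$$
Using (5) and $|S|\le(1+\epsilon)f|V|$, we obtain
$$\frac{p_K}{Y}\ge f\sum_{i=0}^{K-1}(1+2f)^i\bigl(1-(1+\epsilon)f\bigr)^{K-1-i}.$$
Summing the geometric series proves the lemma. $\square$

### 4.2 No instances

**Lemma 7** *In the No case $p(A)\le3\epsilon z$.*

To prove this we must control all parts, including large ones that look nothing like those of Lemma 6. Fix a partition of the ticks into parts. Call one of its parts *clean* if it contains no filler. By Lemma 5, the sum of a clean part is formally zero.

For each clean part $P$, consider the blocks that have an own tick in $P$. Choose one of highest level and call it the *home* of $P$. Then $P$ contains no own tick of a block that strictly contains its home.

**Lemma 8** *Let $P$ be a clean part with home $J$. Then $J$ has positive level, and the following hold for every source $s$ of $J$ that $P$ meets.*

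1. *$P$ contains a selector of $s$.*
2. *The sum of the ticks of $P$ in $s$ is formally equal to $\sum_\ell n_\ell o_\ell$, for some integers $n_\ell$ with $\sum_\ell n_\ell>0$.*
3. *There is a valley $x$ of $s$ such that, for every other clean part $P'$, no generator larger than $C_s$ occurs in $P'(x)$.*

**Proof**: If $J$ had level 0, then by locality its generator would have a negative coefficient in the sum of $P$. So $J$ has positive level. Locality also shows that $B_s$, $C_s$ and $W_s$ must cancel among the ticks of $P$ in $s$.

Let $\nu$ be the number of ticks $-D_i$ of $s$ in $P$. Since $B_s$ cancels, $P$ also has $\nu$ ticks $U_i$ of $s$. For $i\in[1..m]$ define
$$c_i=|\{h\le i: U_h\in P\}|-|\{h<i: -D_h\in P\}|,$$
$$c'_i=|\{h\le i: U_h\in P\}|-|\{h\le i: -D_h\in P\}|.$$
Then $c'_m=0$ and $\sum_i(c_i-c'_i)=\nu$. Sum by parts along the sequence $U_1,D_1,\dots,U_m,D_m$ and use (1). The sum of the $2\nu$ ticks just considered is
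$$\sum_{i=1}^m c_i(U_i-D_i)+\sum_{i=1}^{m-1}c'_i(D_i-U_{i+1})=\sum_{i=1}^m c_iu_i+W_s\sum_{i=1}^m c'_i .$$

The generator $W_s$ occurs in no $u_i$ and in no selector of $s$. Hence $\sum c'_i=0$, and so $\sum c_i=\nu$. Since $C_s$ cancels, $P$ contains exactly $\nu$ selectors of $s$. As $P$ meets $s$, we have $\nu\ge1$. This proves the first claim.

Expand the $u_i$ and the selectors using the definition of $\mathrm{val}$. The coefficients of the $o_\ell$ add up to $\nu(N+1)-\nu N=\nu$. This proves the second claim.

For the third, choose $i$ with $c_i\ge1$ and let $x$ be valley $i$. The ticks of $P$ in $s$ up to $x$ have $B_s$-coefficient $c_i$. Since $P(x_s)\ge0$, we get $P(x)\ge B_s-\kappa C_s$. By (2) and (3), $a_x\le B_s+(\Lambda+\kappa)C_s$. The prefix sums of all parts are nonnegative and add up to $a_x$. Thus every other part $P'$ satisfies
$$0\le P'(x)\le(\Lambda+2\kappa)C_s<\tfrac12\Lambda^2C_s .$$
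Any generator larger than $C_s$ is at least $\Lambda^2C_s$, so the claim follows from Lemma 5. $\square$

Next we show that every clean part obstructs a path from the root of the tree.

**Lemma 9** *For every clean part $P$ with home $J$ there is a node $v(P)$ with the following properties.*

1. *$P$ contains a selector of a source of $J$ whose group contains $v(P)$.*
2. *If $u$ is a proper ancestor of $v(P)$, then neither $J_u$ nor any block inside it is the home of a clean part.*

**Proof**: Define a linear function $\lambda$ on formal combinations of small generators by
$$\lambda(E)=\lambda(W_s)=1,\qquad\lambda(C_s)=1-N,$$
for all generators of these three kinds. Every demand has $\lambda$-value 1. This is clear for $E$ and $W_s$. For a selector it follows by induction on the level, since $\lambda(\mathrm{val}(\xi))=(1-N)+N$ for $\xi\in X$.

Add the expressions of Lemma 8(2) over all sources of $J$ that $P$ meets. Let $\Phi_v$ be the total of the terms $n_\ell o_\ell$ with $v_\ell=v$. Then $\sum_v\lambda(\Phi_v)>0$, so some $\Phi_v$ is formally nonzero. Let $v(P)$ be this node $v$. It belongs to the group of a source that $P$ meets, so the first property follows from Lemma 8(1).

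Let $g$ be a generator occurring in $\Phi_v$. It is a small generator of $J_v$, and so it occurs in no other $\Phi_w$. By locality and the choice of the home, the only ticks of $P$ that involve $g$ are in the sources of $J$ or inside $J_v$. Consequently $g$ occurs in $P(x)$ at every position $x$ after the sources of $J$ and before $J_v$.

Let $u$ be a proper ancestor of $v$. All of $J_u$ lies in this range of positions, and by the order property $g$ is larger than every small generator of $J_u$. Suppose that a clean part $P'$ had its home in $J_u$. Then $P'\ne P$, and $P'$ would meet some source $s'$ of its home. The generator $g>C_{s'}$ occurs in $P(x)$ at every valley $x$ of $s'$. This contradicts Lemma 8(3), applied to $P'$. $\square$

**Proof of Lemma 7**: We show by induction that, for a block $J$ of level $j$, at most $\epsilon\sigma_j$ clean parts have their home at $J$ or inside it. For $j=0$ there are none.

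For $j\ge1$, let $Z$ be the set of nodes $v(P)$ over the clean parts $P$ with home $J$, and let $b=|\mathrm{anc}(Z)|$. At most $\epsilon Qb$ groups meet $Z$. By (4), their sources in $J$ have at most $\epsilon b\sigma_{j-1}$ selectors. By Lemma 9(1) and disjointness, this also bounds the number of clean parts with home $J$.

By Lemma 9(2), at least $b$ of the blocks $J_u$ contain no home. Applying the induction hypothesis to the others, the total is at most
$$\epsilon b\sigma_{j-1}+(|V|-b)\,\epsilon\sigma_{j-1}=\epsilon|V|\sigma_{j-1}\le\epsilon\sigma_j .$$

There are thus at most $\epsilon\sigma_K\le\epsilon z$ clean parts. Every other part contains one of the at most $2\epsilon z$ fillers. $\square$

### 4.3 The gap

**Proof of Theorem 2**: Recall that $f\le\epsilon$ and $K=\lceil(\ln4)/f\rceil$. As $\epsilon\to0$,
$$(1+2f)^K\to16\qquad\text{and}\qquad\bigl(1-(1+\epsilon)f\bigr)^K\to\tfrac14 .$$
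Divide the bound of Lemma 6 by the upper bound on $z$ in (6). The quotient depends only on $\epsilon$, and it tends to
$$\frac{(16-\frac14)/3}{(3\cdot16-1)/2}=\frac{21}{94}.$$
In the No case $p(A)/z\le3\epsilon$ by Lemma 7. Running the reduction with a sufficiently small constant in place of $\epsilon$ therefore gives the two cases of the theorem. The bounds on $Opt(A)$ follow from Theorem 1. $\square$

## 5 Conclusions and open problems

If P $\ne$ NP and entries are written in binary, the best approximation ratio for the setup time of a row lies between $\frac{94}{73}$ and $\frac32$. It is therefore strictly worse than the best ratio for unimodal rows. The constant $\frac{94}{73}$ is not optimal, since tuning $K$ increases it very slightly. We do not know whether the lower bound can be raised to $\frac43$.

One may also ask when the greedy bound becomes impossible to beat. If $Opt(A)\le cz$ for a constant $c<\frac23$, the calculation in Section 2 saves a fixed fraction of $z$ in polynomial time. For $c>\frac{73}{94}$, Theorem 2 rules this out unless P = NP. It would be interesting to locate the threshold. Finally, it remains open whether comparable lower bounds hold for polynomially bounded entries.

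# Appendix

## A Hardness of covering groups in a tree

We use the standard hardness of Label Cover. It follows from the PCP theorem [1] and parallel repetition [13]; see [7] for the regular form. An instance is a bipartite graph with sides $L$ and $L'$, regular on each side, with a map $\pi_e:\Sigma\to\Sigma'$ for every edge $e$. A labeling $\psi$ assigns labels from $\Sigma$ to $L$ and from $\Sigma'$ to $L'$. It satisfies the edge $e=(v,w)$ if $\pi_e(\psi(v))=\psi(w)$.

**Theorem 10 ([1, 13, 7])** *For every fixed $\delta>0$ there are alphabets $\Sigma,\Sigma'$, with $|\Sigma|\ge2$, for which it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $\delta$ fraction of them.*

### A.1 A set system

**Lemma 11** *For every fixed $\beta>0$ there is an integer $d\ge2$ for which the following problem is NP-hard. The input is an integer $r$ and a list of $dr$ subsets of a set $\Omega$, with each element in at most $2d$ of them. The task is to distinguish two cases.*

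- *Yes: Some $r$ of the sets, each of size $|\Omega|/r$, partition $\Omega$.*
- *No: Whenever $cr$ of the sets cover an $\alpha$ fraction of $\Omega$, we have $c\ge\alpha+\alpha^2/4-\beta$.*

**Proof**: Take an instance from Theorem 10, and put $r=|L|$ and $d=|\Sigma|$. An element of $\Omega$ is a triple $(e_1,e_2,\varphi)$. Here $e_1=(v_1,w)$ and $e_2=(v_2,w)$ are edges, possibly equal, with a common endpoint $w\in L'$, and $\varphi$ is a function from $\Sigma'$ to $\{1,2\}$. There is one set for each $(v,a)\in L\times\Sigma$. It contains the triple if $v=v_i$ and $\varphi(\pi_{e_i}(a))=i$ for some $i\in\{1,2\}$. Each element lies in at most $2d$ sets.

Suppose that $\psi$ satisfies all edges. Among the sets $(v,\psi(v))$, a triple lies in exactly one, namely the one with $v=v_i$ for $i=\varphi(\psi(w))$. For a uniformly random triple this vertex is uniform in $L$. This gives the Yes case.

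Now suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Consider $cr$ sets that cover an $\alpha$ fraction of $\Omega$. We may assume $c<2$, as otherwise the inequality is trivial. Let $\Sigma_v$ consist of the labels $a$ for which $(v,a)$ is chosen. The average of $|\Sigma_v|$ is $c$. Call the pair $(e_1,e_2)$ *bad* if $\pi_{e_1}(\Sigma_{v_1})$ and $\pi_{e_2}(\Sigma_{v_2})$ intersect.

Let $\tau=\delta^{-1/3}$. By Markov's inequality, the probability that $|\Sigma_{v_1}|$ or $|\Sigma_{v_2}|$ exceeds $\tau$ is at most $4/\tau$. Let $\rho$ be the probability that the pair is bad and both sizes are at most $\tau$.

Label each $v\in L$ by a random member of $\Sigma_v$. Independently, let each $w\in L'$ pick a random edge $e_2=(v_2,w)$ and take the image under $\pi_{e_2}$ of a random member of $\Sigma_{v_2}$. Use an arbitrary label whenever the relevant set is empty. In expectation this satisfies at least a $\rho/\tau^2$ fraction of the edges, so $\rho\le\delta\tau^2$. A pair is therefore bad with probability at most $\eta=5\delta^{1/3}$.

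If the pair is not bad, a random $\varphi$ leaves the triple uncovered with probability at least $2^{-|\Sigma_{v_1}|-|\Sigma_{v_2}|}$. Given $w$, the vertices $v_1$ and $v_2$ are independent and identically distributed. Also, $2^{-i}\ge1-i/2$ for every integer $i\ge0$. By convexity,
$$1-\alpha\ \ge\ \mathbf E\bigl[2^{-|\Sigma_{v_1}|-|\Sigma_{v_2}|}\bigr]-\eta\ \ge\ \Bigl(\mathbf E\bigl[2^{-|\Sigma_{v_1}|}\bigr]\Bigr)^2-\eta\ \ge\ (1-c/2)^2-\eta .$$
Thus $c\ge\alpha+c^2/4-\eta$. In particular $c\ge\max\{0,\alpha-\eta\}$, which implies $c^2\ge\alpha^2-2\eta$. Hence $c\ge\alpha+\alpha^2/4-3\eta/2$. It suffices to choose $\delta$ so that $3\eta/2\le\beta$. $\square$

### A.2 The tree

**Proof of Lemma 4**: Let $h_0=\lceil36/\epsilon\rceil$. Choose $H$ so large that $H+1\le(1+\epsilon)(H-h_0)$ and $H\le\epsilon2^H$. Apply Lemma 11 with $\beta=1/H^2$, and put
$$k=(2d)^H,\qquad Q=|\Omega|^k,\qquad f=\frac{H-h_0}{1+d+\dots+d^H}\le\epsilon .$$

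Start with a complete tree of depth $H$, in which the children of each internal node are indexed by the $dr$ sets. We define a random set $G_h$ of nodes of depth $h$. The set $G_0$ consists of the root. To generate $G_h$, draw a uniform element of $\Omega$. For each set containing it, generate an independent copy of $G_{h-1}$ in the subtree of the corresponding child of the root, and take the union of these copies.

We have $|G_h|\le k$, and the process draws at most $k$ elements. So $G_h$ is a function of a uniform sequence in $\Omega^k$. Let $\mathcal G_h$ be the list of $Qr^h$ sets that contains the outcome of each such sequence $r^h$ times.

To obtain the final tree, replace each node $v$ of depth $h$ by a path $(v,1),\dots,(v,r^{H-h})$, with the paths of its children attached below the last node. Then $|V|=r^H(1+d+\dots+d^H)$. For each $h\in[h_0+1..H]$, each $G\in\mathcal G_h$ and each $i\in[1..r^{H-h}]$, form the group $\{(v,i):v\in G\}$. There are $(H-h_0)Qr^H=Qf|V|$ groups, and the construction takes polynomial time.

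*The Yes case.* Call a node of the original tree *good* if its path from the root uses only sets of the partition. There are $r^h$ good nodes of depth $h$. By induction, $G_h$ contains exactly one of them, and this node is uniformly distributed. Each good node of depth $h$ therefore lies in exactly $Q$ members of $\mathcal G_h$.

Let $S$ be the union of the paths that replace good nodes, and let $S_0$ be the union of those that replace good nodes of depth greater than $h_0$. Then $|S|=(H+1)r^H$ and $|S_0|=(H-h_0)r^H=f|V|$. These sets have all the required properties.

*The No case.* For a set $Z$ of nodes of depth $h$ in the original tree, define
$$\alpha(Z)=\Pr[G_h\cap Z\neq\emptyset],\qquad \mathrm{cost}(Z)=\sum_{u\in\mathrm{anc}(Z)}r^{-\mathrm{depth}(u)} .$$
We claim that for $1\le h\le H$,
$$\mathrm{cost}(Z)\ge\frac{h^2}{36}\,\alpha(Z). \tag{7}$$
We may assume that $Z$ is nonempty. Then the root contributes 1 to the cost, which settles $h=1$.

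Let $h\ge2$ and $\alpha=\alpha(Z)$. Let $Z_i$ be the portion of $Z$ below the $i$th child of the root, with depths measured from that child. Put $c=\frac1r\sum_i\alpha(Z_i)$. Choose the $i$th set of the set system with probability $\alpha(Z_i)$, independently for all $i$. The expected number of chosen sets is $cr$. By the definition of $G_h$, the expected fraction of $\Omega$ that they cover is exactly $\alpha$. Taking expectations in Lemma 11 and using convexity gives $c\ge\alpha+\alpha^2/4-\beta$.

Let $\gamma=(h-1)^2/36$, and note that $\gamma\beta\le\frac34$. By the induction hypothesis,
$$\mathrm{cost}(Z)=1+\frac1r\sum_i\mathrm{cost}(Z_i)\ \ge\ 1+\gamma c\ \ge\ \gamma\alpha+\frac{1+\gamma\alpha^2}{4}\ \ge\ \Bigl(\gamma+\frac{\sqrt\gamma}{2}\Bigr)\alpha .$$
The last coefficient equals $(h^2+h-2)/36$, which is at least $h^2/36$. This proves (7).

Finally, let $Z\subseteq V$ be arbitrary. Let $Z_h$ consist of the original nodes of depth $h$ whose paths meet $Z$. The whole path of every proper ancestor of a node in $Z_h$ lies in $\mathrm{anc}(Z)$. Hence $r^H\mathrm{cost}(Z_h)\le|\mathrm{anc}(Z)|$. By (7), the number of groups that meet $Z$ is at most
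$$\sum_{h=h_0+1}^H Qr^H\alpha(Z_h)\ \le\ Q\,|\mathrm{anc}(Z)|\sum_{h>h_0}\frac{36}{h^2}\ \le\ \frac{36}{h_0}\,Q\,|\mathrm{anc}(Z)|\ \le\ \epsilon Q\,|\mathrm{anc}(Z)| .\qquad\square$$
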